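# Which Points Become Support Vectors? A Universal Law for Support Vector Regression with Exact Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the support vectors of the ε-SVR for exact samples of a smooth, nondegenerate function and a Matérn-type kernel with native space $W_2^\tau$. Asymptotically they do not depend on the function: they are the sites that receive positive weight in the optimal nonnegative quadrature rule. Among $N$ random sites there are $(\theta+o(1))N$ of them, where $\theta>0$ depends only on $\tau$ and the dimension, and $\theta=1$ if and only if $\tau\le1$. The order of smoothness $2\tau$ required of the target cannot be lowered. The main tool is a local estimate for obstacle problems of arbitrary order with constraints at scattered points.

**Keywords:** support vectors, sparsity, Sobolev space, positive quadrature, obstacle problem, Poisson process

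## 1. Introduction

Support vector regression (SVR) returns a kernel expansion in which only some of the samples occur. These support vectors are commonly regarded as the samples that are most informative about the target. Rieger and Zwicknagl (2009) proved that, for exact data and Sobolev kernels, SVR attains the approximation orders of kernel interpolation, and they named simpler solutions as an advantage over interpolation. We ask which samples the method actually keeps in their setting.

For noisy data the number of support vectors is well understood, see Schölkopf et al. (2000) and, closest to our question, Steinwart and Christmann (2008). The upper and lower bounds of the latter differ essentially by the probability that a sample lies on the boundary of the limiting tube. For smooth exact data and a thin tube, we shall see that nearly all samples lie there, so such bounds leave the fraction of support vectors undetermined. Hsu et al. (2021) give conditions under which every sample is a support vector in high-dimensional classification. Paccolat et al. (2021) use scaling arguments to predict the spacing of support vectors of Matérn classifiers near an interface. We know of no result that identifies the support vectors, or their limiting fraction, for exact regression data in fixed dimension.

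This paper does both. Let $L$ be the operator of order $2\tau$ whose fundamental solution is the kernel, and suppose that $Lf$ is continuous and almost everywhere nonzero. Let $S$ be the set of support vectors. Let $Q$ be the set of sites used by the optimal quadrature rule with nonnegative weights, which is computed without looking at $f$. For $N$ random sites in $\mathbb R^d$ and $N^{-2\tau/d}\ll\varepsilon\ll1$ we prove
$$\frac{\#(S\,\triangle\, Q)}{N}\to0,\qquad \frac{\#S}{N}\to\theta(\tau,d)\in(0,1].$$
Thus any two such targets have the same support vectors, up to $o(N)$ exceptions. The constant $\theta$ depends neither on the sampling density nor on the length scale of the kernel. The underlying results are deterministic. They show, for instance, that on a grid every site is a support vector, away from the boundary and the zeros of $Lf$.

Several ideas in the proofs have precedents. Bernis (1984) used energy methods to show that solutions of higher-order problems with strong absorption vanish on open sets. We control nonlocal terms by a tail functional as in Di Castro et al. (2016), and we use the absorption argument of Giaquinta (1983). The passage from a local Poisson limit to a law of large numbers follows Penrose and Yukich (2003).

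Sections 2 and 3 describe the kernels and the two optimization problems. Section 4 contains the local estimate, and Section 5 the limit problem on the scale of the sites. The main results follow in Sections 6 and 7. Section 8 treats rougher targets, and Section 9 gives explicit examples.

## 2. Kernels and Native Spaces

Let $\Omega\subset\mathbb R^d$ be a bounded domain and $\tau>d/2$. We write $B(x,r)$ for open balls, $B_r=B(0,r)$, $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$ and $\hat v(\omega)=\int v(x)e^{-ix\cdot\omega}dx$. The norm of $W_2^t(\mathbb R^d)$ is $\|v\|_t=\|\langle\cdot\rangle^t\hat v\|_{L_2}$. We fix the exponents
$$\alpha=\tfrac12\min\{1,\tau-d/2\},\qquad\gamma=\alpha/2,\qquad\sigma=\gamma/(4\tau),$$
so that $W_2^\tau(\mathbb R^d)$ embeds into the Hölder space $C^\alpha$, and $\sigma<1/2$.

We consider kernels $K(x-y)$ with $\hat K=1/p$, where $p$ is smooth, even and positive, and
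$$|D^\beta p(\omega)|\le c_\beta\langle\omega\rangle^{2\tau-|\beta|}\ \text{ for all }\beta,\qquad \lim_{|\omega|\to\infty}|\omega|^{-2\tau}p(\omega)=1.\tag{1}$$
Up to a constant factor, this includes the Matérn kernels of every order and length scale. The native space on $\mathbb R^d$ is $W_2^\tau(\mathbb R^d)$ with $\|v\|_K^2=(2\pi)^{-d}\int p|\hat v|^2$, and the native space on $\Omega$ consists of the restrictions. We fix a target $f$ in the latter and identify it with its extension of minimal norm. Let $L$ be the Fourier multiplier with symbol $p$, so that $LK=\delta_0$.

**Definition 1** *Put $\varphi=Lf$. Let $\Omega_f$ be the largest open subset of $\Omega$ on which $\varphi$ is a continuous function without zeros. We call $f$ regular if $\Omega\setminus\Omega_f$ has measure zero.*

If $f$ has local Hölder smoothness greater than $2\tau$ in $\Omega$, then $\varphi$ is continuous there. In that case $f+tK*1_\Omega$ is regular for all but countably many $t$. If $p=\langle\omega\rangle^{2\tau}$ and $\tau$ is an integer, then $\varphi=(1-\Delta)^\tau f$ in $\Omega$. For these kernels the test functions $\sin(10x)$ and $\sin(x_1+x_2)$ of Rieger and Zwicknagl (2009) are regular. No boundary conditions are imposed on $f$.

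For $0<\lambda\le1$ let $L_\lambda$ have the symbol $p_\lambda(\omega)=\lambda^{2\tau}p(\omega/\lambda)$, and let $L_0=(-\Delta)^\tau$ have the symbol $p_0=|\omega|^{2\tau}$. The sign $\lesssim$ hides constants that depend only on $K$ and on the numbers $g_0,g_1$ introduced below. Away from the origin, the convolution kernel of $L_\lambda$ is a smooth function $k_\lambda$ with
$$|k_\lambda(x)|+|x|\,|\nabla k_\lambda(x)|\lesssim|x|^{-d-2\tau},\qquad0\le\lambda\le1.\tag{2}$$
For $\lambda=1$ this is the standard kernel bound for symbols satisfying (1) (Stein, 1993, Chapter VI, Section 4). The other cases follow by scaling and homogeneity. Hence, for $\psi\in C_c^\infty$,
$$|L_\lambda\psi(x)|\le c_\psi(1+|x|)^{-d-2\tau},\qquad L_\lambda\psi\to L_0\psi\ \text{ uniformly as }\lambda\to0,\tag{3}$$
where $c_\psi$ is bounded on bounded subsets of $C_c^\infty$. The distribution $L_\lambda u$ is therefore defined whenever
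$$T(u):=\int|u(x)|(1+|x|)^{-d-2\tau}dx<\infty.$$
We shall often use that $u_\lambda(y)=\lambda^{-2\tau}u(x+\lambda y)$ satisfies $L_\lambda u_\lambda=(Lu)(x+\lambda\,\cdot)$. Under this rescaling a point mass $w\delta_z$ becomes $\lambda^{-d}w\,\delta_{(z-x)/\lambda}$.

## 3. Support Vector Regression and Positive Quadrature

Let $X=\{x^{(1)},\dots,x^{(N)}\}\subset\Omega$ have fill distance $h=\sup_{x\in\Omega}\operatorname{dist}(x,X)$. With $|t|_\varepsilon=\max\{|t|-\varepsilon,0\}$, the ε-SVR with exact data is
$$\min_s\ \frac1N\sum_{j=1}^N\big|(s-f)(x^{(j)})\big|_\varepsilon+\frac1{2C}\|s\|_K^2.\tag{4}$$
*We assume $C\ge N$ throughout.* For small $h$ this includes the choices of $C$ that Rieger and Zwicknagl (2009) make for exact data. A solution of the ν-SVR solves (4) with its optimal width $\varepsilon=\varepsilon^*$, so our results apply to it whenever $\varepsilon^*$ lies in the stated range.

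The unique solution of (4) is $s=\sum_jw_jK(\cdot-x^{(j)})$, and its support vectors are $S=\{x^{(j)}:w_j\ne0\}$. The optimality conditions give
$$\pm w_j>0\ \Rightarrow\ \pm(f-s)(x^{(j)})\ge\varepsilon,\qquad\pm(f-s)(x^{(j)})>\varepsilon\ \Rightarrow\ \pm w_j=C/N.\tag{5}$$
Comparing $s$ with $f$ in (4) yields
$$\|s\|_K^2+2\sum_j\big|(s-f)(x^{(j)})\big|_\varepsilon\le\|f\|_K^2.\tag{6}$$

The second problem does not involve $f$. The worst-case error of a quadrature rule with weights $q_j$, on the unit ball of the native space, is the norm of
$$e_X=\sum_jq_jK(\cdot-x^{(j)})-K*1_\Omega.$$
Let $q$ minimize $\|e_X\|_K$ subject to $q\ge0$, and put $Q=\{x^{(j)}:q_j>0\}$. The optimality conditions are $e_X(x^{(j)})\ge0$ and $q_je_X(x^{(j)})=0$. For background on positive weights see Karvonen et al. (2019) and Hayakawa et al. (2022).

**Lemma 2** *As $\varepsilon,h\to0$, the functions $s-f$ and $e_X$ tend to zero in $L_\infty(\mathbb R^d)$, uniformly in $X$ and $C\ge N$.*

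**Proof** Take any sequence with $\varepsilon,h\to0$. By (6), a subsequence of the solutions converges weakly and locally uniformly to some $s_\infty$. The number of sites in any ball in $\Omega$ tends to infinity, so (6) forces $s_\infty=f$ on $\Omega$. Since $\|s\|_K\le\|f\|_K$ and $f$ is the minimal extension, $s_\infty=f$ everywhere and the convergence is strong. For $e_X$, comparison with the volumes of the Voronoi cells as weights gives $\|e_X\|_K\le|\Omega|\sup_{|z|\le h}(2K(0)-2K(z))^{1/2}\to0$. ■

The two problems have the same local structure. Fix $0<g_0\le g_1$.

**Definition 3** *A bounded function $u\in W^\tau_{2,\mathrm{loc}}(\mathbb R^d)$ and a vector $w\in\mathbb R^N$ form a contact pair of width $\varepsilon\in[0,\infty]$ on a ball $B$ if*
$$Lu=\sum_jw_j\delta_{x^{(j)}}-g\ \text{ in }B,\qquad g_0\le g\le g_1,$$
*and every $x^{(j)}\in B$ satisfies*
$$w_ju(x^{(j)})\le0,\qquad u(x^{(j)})<0\Rightarrow w_j\ge1,\qquad w_j<0\Rightarrow u(x^{(j)})\ge2\varepsilon.$$

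Provided that the bounds on $g$ hold, we have two examples. The *quadrature pair* $(e_X,q)$ is a contact pair of infinite width on any ball in $\Omega$, with $g=1$. On a ball in $\Omega_f$ where $\pm\varphi>0$, condition (5) shows that the *regression pair*
$$\big(\pm(s-f)+\varepsilon,\ \pm w\big)$$
is a contact pair of width $\varepsilon$, with $g=|\varphi|-\varepsilon p(0)$.

## 4. A Local Estimate

There is no maximum principle for $\tau>1$, so we argue with energies. We write $u_-=\max\{-u,0\}$.

**Lemma 4** *Let $\lambda\in[0,1]$, $u\in W^\tau_{2,\mathrm{loc}}$ and $T(u)<\infty$. Suppose that $L_\lambda u=\sum_yw_y\delta_y-g$ in $B_4$, where the sum is finite, $g$ is bounded and $w_yu(y)\le0$ for all $y$. Then*
$$\|u\|^2_{W_2^\tau(B_2)}+\|u\|^2_{C^\alpha(B_2)}+\sum_{y\in B_2}|w_yu(y)|\lesssim\big(T(u)+\|g\|_{L_\infty(B_4)}\big)^2.\tag{7}$$
*There is also $t_0=t_0(K,g_0)>0$ such that $g_0\le g\le g_1$ and $T(u)\le t_0$ imply*
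$$\|u\|_{L_1(B_1)}\lesssim\|u\|^2_{L_1(B_8)}+\sup_{B_2}u_-.\tag{8}$$

**Proof** *Step 1.* Put $a(v,z)=(2\pi)^{-d}\int p_\lambda\hat v\overline{\hat z}$ and $[\eta]=\int\langle\xi\rangle^{\tau+1/2}|\hat\eta(\xi)|\,d\xi$. Let $z\in W_2^\tau$ have compact support and let $M\ge1$. Using $|\hat z|\le\|z\|_{L_1}$ at low frequencies, we get
$$\|z\|_\tau^2\lesssim a(z,z)+\|z\|_{L_1}^2,\qquad\|z\|^2_{\tau-1/2}\lesssim M^{-1}\|z\|_\tau^2+M^{2\tau+d}\|z\|_{L_1}^2.\tag{9}$$
Since $2\tau>1$, we have $|\nabla p_\lambda|\lesssim\langle\cdot\rangle^{2\tau-1}$, and therefore
$$|p_\lambda(\omega)-p_\lambda(\xi)|\lesssim\langle\omega-\xi\rangle^{\tau+1/2}\langle\omega\rangle^{\tau-1/2}\langle\xi\rangle^{\tau-1/2}.$$
For real $\eta\in C_c^\infty$, Young's convolution inequality now gives $|a(z,\eta z')-a(\eta z,z')|\lesssim[\eta]\|z\|_{\tau-1/2}\|z'\|_{\tau-1/2}$. It also gives $\|\eta z\|_t\lesssim[\eta]\|z\|_t$ for $0\le t\le\tau$. Taking $z'=\eta z$, we obtain
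$$|a(z,\eta^2z)-a(\eta z,\eta z)|\lesssim[\eta]^2\|z\|^2_{\tau-1/2}.\tag{10}$$

*Step 2.* Let $v\in W_2^\tau$ have compact support, let $R\in\{1,2\}$ and $b\ge0$, and let $m$ be a nonnegative measure. Suppose that
$$a(v,\eta^2v)+\int\eta^2dm\le b\quad\text{for all }\eta\in C_c^\infty(B_{2R})\text{ with }0\le\eta\le1.$$
We claim that, for a cutoff function $\eta_0$ equal to one on $B_R$,
$$\|\eta_0v\|_\tau^2+m(B_R)\lesssim b+\|v\|_{L_1}^2.\tag{11}$$
Let $R_k=R(2-2^{-k})$. Choose cutoffs $\eta_k$ equal to one on $B_{R_k}$ and supported in $B_{(R_k+R_{k+1})/2}$, with $[\eta_k]^2\lesssim D^k$ for a constant $D\ge2^{d+2\tau}$. Put $E_k=\|\eta_kv\|_\tau^2$. With $z=\eta_{k+1}v$ we have
$$a(v,\eta_k^2v)=a(z,\eta_k^2z)+a(v-z,\eta_k^2v).$$
The supports in the last term are at least $2^{-k-2}$ apart, so by (2) its modulus is $\lesssim D^k\|v\|_{L_1}^2$. Thus (10) and the first part of (9) give
$$E_k+m(B_R)\lesssim b+D^k\big(\|\eta_{k+1}v\|^2_{\tau-1/2}+\|v\|_{L_1}^2\big).$$
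Set $D_1=D^{2\tau+d+1}$ and apply the second part of (9) with $M$ a large constant multiple of $D^k$. This yields
$$E_k+m(B_R)\le(2D_1)^{-1}E_{k+1}+c\,b+c\,D_1^k\|v\|_{L_1}^2.$$
Multiply by $(2D_1)^{-k}$ and sum over $k$. Since $E_k\lesssim D^k\|v\|_\tau^2$, all series converge, and (11) follows.

*Step 3.* Let $v=\chi u$, where $\chi\in C_c^\infty(B_8)$ is a cutoff equal to one on $B_6$. By (2), $L_\lambda v=\sum w_y\delta_y-g'$ in $B_4$ with $|g'-g|\lesssim T(u)$. By density we may test with $\eta^2v$ for $\eta\in C_c^\infty(B_4)$, which gives
$$a(v,\eta^2v)+\sum_y\eta(y)^2|w_yu(y)|+\int g'\eta^2u=0.$$
For (7), apply (11) with $R=2$, $m=\sum|w_yu(y)|\delta_y$ and $b=\|g'\|_{L_\infty(B_4)}\|v\|_{L_1}$, and note that $\|v\|_{L_1}\lesssim T(u)$.

For (8), choose $t_0$ so that $|g'-g|\le g_0/2$. Then $g'u\ge\frac{g_0}2|u|-3g_1u_-$. Apply (11) with $R=1$, $dm=\frac{g_0}2|u|\,dx$ and $b=3g_1\|u_-\|_{L_1(B_2)}$. ■

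The square in (8) allows us to carry smallness from a fixed scale down to the spacing of the sites. We permit the holes in $X$ to grow with the distance from the point considered, as they do for random sites.

**Theorem 5** *There is $c_*=c_*(K,g_0,g_1)\in(0,1/3)$ with the following property. Let $(u,w)$ be a contact pair on $B(x,4r)$ with*
$$r\le c_*,\qquad\|u\|_{L_\infty(\mathbb R^d)}\le c_*r^{2\tau}.\tag{12}$$
*If $0<\ell\le c_*r$ and $\operatorname{dist}(z,X)^2\le\ell(\ell+|z-x|)$ for all $z\in B(x,2r)$, then $|u(x)|\lesssim\ell^{2\tau}$.*

**Proof** Put $r_k=8^{-k}r$, $u_k(y)=r_k^{-2\tau}u(x+r_ky)$ and $I_k=\|u_k\|_{L_1(B_8)}$. Then $I_0\lesssim c_*$, $I_k\lesssim T(u_k)$ and $I_{k+1}=8^{d+2\tau}\|u_k\|_{L_1(B_1)}$. Splitting into annuli around $x$ gives
$$T(u_k)=\int\frac{|u(z)|\,dz}{(r_k+|z-x|)^{d+2\tau}}\lesssim c_*+\sum_{i=0}^kI_i.\tag{13}$$
Let $n$ be the largest index with $r_n\ge\ell/c_*$. Suppose that $k\le n$ and $T(u_k)\le t_1$, where $t_1\le\min\{t_0,1\}$ will be chosen below.

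By (7), $\|u_k\|_{C^\alpha(B_2)}\lesssim1$. At a rescaled site $y\in B_2$ with $u_k(y)<0$, the rescaled weight is at least $r_k^{-d}$, so (7) also gives $|u_k(y)|\lesssim r_k^d$. Next put $t=(3\ell/r_k)^{1/2}<1$. For $y\in B_2$, the hypothesis on $X$ provides a rescaled site within distance $t$ of $(1-t)y$. This site lies in $B_2$ and within $3t$ of $y$. Hence
$$\sup_{B_2}(u_k)_-\lesssim r_k^d+(\ell/r_k)^{\alpha/2}.$$
Insert this into (8) and use $I_k\lesssim t_1$. For a sufficiently small $t_1$, independent of $c_*$, we obtain
$$I_{k+1}\le\tfrac12I_k+c\big(r_k^d+(\ell/r_k)^{\alpha/2}\big).$$
If this holds for the indices $0,\dots,k$, then summing the geometric series and using (13) gives $T(u_{k+1})\lesssim c_*^{\alpha/2}$. For small $c_*$, induction therefore shows $T(u_k)\le t_1$ for all $k\le n$. Finally, (7) gives $|u(x)|=r_n^{2\tau}|u_n(0)|\lesssim(8\ell/c_*)^{2\tau}$. ■

We call a contact pair on $B(x,5r)$ *small at $x$* if (12) holds. For such a pair let $\tilde u=\chi((\cdot-x)/r)\,u$, where $\chi\in C_c^\infty(B_1)$ is a fixed cutoff equal to one on $B_{1/2}$. By (2), in $B(x,r/4)$ we have
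$$L\tilde u=\sum_jw_j\delta_{x^{(j)}}-\tilde g,\qquad|\tilde g-g|+r|\nabla(\tilde g-g)|\lesssim r^{-2\tau}\|u\|_{L_\infty}.\tag{14}$$
We decrease $c_*$ once more so that $g_0/2\le\tilde g\le2g_1$.

## 5. The Limit Problem

On the scale of the sites, the target, the parameters and the lower-order part of the kernel disappear. The following problem remains.

**Definition 6** *A profile of a locally finite set $Y\subset\mathbb R^d$ consists of a function $U\in W^\tau_{2,\mathrm{loc}}$ with $U(x)=O((1+|x|)^\gamma)$ and weights $(\mu_y)_{y\in Y}$ such that*
$$(-\Delta)^\tau U=\sum_{y\in Y}\mu_y\delta_y-1,\qquad\mu_y\ge0,\quad U(y)\ge0,\quad\mu_yU(y)=0\quad(y\in Y).$$
*For $M\ge1$, a set $Y$ is called $M$-tame if $\operatorname{dist}(x,Y)\le M(1+|x|)^\sigma$ for all $x$.*

Let $0\le\eta\in C_c^\infty(B_1)$ equal one on $B_{1/2}$. Testing the equation and using (3) gives, for $R\ge1$,
$$\sum_y\mu_y\,\eta\big((y-x)/R\big)=R^d\int\eta+O\big(R^{d-2\tau}(R+|x|)^\gamma\big).\tag{15}$$
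Thus $\sum_{|y|\le R}\mu_y=O(R^d)$. Taking $|x|=2R\to\infty$ shows that the set $Z=\{y:\mu_y>0\}$ meets every half-space.

**Lemma 7** *A locally finite set has at most one profile.*

**Proof** Let $(U,\mu)$ and $(U',\mu')$ be profiles and put $V=U-U'$. Then $L_0V=\sum(\mu_y-\mu'_y)\delta_y$ and $(\mu_y-\mu_y')V(y)\le0$. Apply (7) to $V(R\,\cdot)$ with $\lambda=0$ and $g=0$. Since $T(V(R\,\cdot))=O(R^\gamma)$, we get $|V(x)-V(0)|=O(R^{\gamma-\alpha}|x|^\alpha)$ as $R\to\infty$. So $V$ is constant, and hence $\mu=\mu'$. Both functions vanish on the nonempty set $Z$, so $V=0$. ■

We denote the profile, if it exists, by $(U_Y,\mu^Y)$. We write $Y_n\to Y$ for vague convergence of the counting measures. In any ball whose boundary avoids $Y$, the points of $Y_n$ can then eventually be matched with those of $Y$ and converge to them. Convergence of weights refers to this matching.

**Lemma 8** *Let $Y_n\to Y$, $\lambda_n\to0$ in $[0,1]$, and $R_n\to\infty$. Let $U_n\in W^\tau_{2,\mathrm{loc}}$ satisfy $|U_n(x)|\le M'(1+|x|)^\gamma$ and*
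$$L_{\lambda_n}U_n=\sum_{y\in Y_n}w^n_y\delta_y-g_n\quad\text{in }B_{R_n},$$
*where $g_n\to1$ locally uniformly. Suppose that every $y\in Y_n\cap B_{R_n}$ satisfies*
$$w_y^nU_n(y)\le0,\qquad U_n(y)<0\Rightarrow w_y^n\ge R_n,\qquad w_y^n<0\Rightarrow U_n(y)\ge R_n.$$
*Then $Y$ has a profile, $U_n\to U_Y$ locally uniformly, and $w^n\to\mu^Y$. On every bounded set the weights $w^n$ are eventually nonnegative.*

**Proof** Apply (7) to translates of $U_n$. It shows that $U_n$ is bounded in $W^\tau_{2,\mathrm{loc}}$ and that $\sum|w_y^nU_n(y)|$ is locally bounded. At the points of $Y_n$ in a fixed ball we therefore have $w_y^n\ge0$ and $U_n(y)\ge-O(1/R_n)$ for large $n$.

Every subsequence has a further subsequence that converges locally uniformly to some $U\in W^\tau_{2,\mathrm{loc}}$. Along it, $L_{\lambda_n}U_n\to L_0U$ as distributions, by (3) and dominated convergence. Test functions that isolate one point of $Y$ show that the weights converge. The limit satisfies Definition 6, and Lemma 7 gives convergence of the whole sequence. ■

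**Theorem 9** *Let $(u_n,w^n)$ be contact pairs of widths $\varepsilon_n$ for site sets $X_n$. Suppose that they are small at points $x_n$, with the same $r,g_0,g_1$, and that their functions $g_n$ have a common modulus of continuity. Suppose further that $\rho_n\to0$, $\varepsilon_n\rho_n^{-2\tau}\to\infty$, $Y_n:=(X_n-x_n)/\rho_n\to Y$, and, for some $M\ge1$,*
$$\operatorname{dist}(y,Y_n)\le M(1+|y|)^\sigma\quad\text{for }|y|\le3r/\rho_n.\tag{16}$$
*Then $Y$ has a profile, and $|U_Y(y)|\lesssim M^{4\tau}(1+|y|)^\gamma$. With $b_n=\tilde g_n(x_n)$ from (14),*
$$\frac{u_n(x_n+\rho_n\,\cdot)}{b_n\rho_n^{2\tau}}\to U_Y\ \text{ locally uniformly},\qquad\frac{w^n}{b_n\rho_n^d}\to\mu^Y.$$
*If every $x_n$ is a site, its coefficient is eventually positive when $\mu_0^Y>0$, and eventually zero when $U_Y(0)>0$.*

**Proof** For $|y|<r/\rho_n$ put $x'=x_n+\rho_ny$ and $\ell=\rho_nM^2(1+|y|)^{2\sigma}\ge\rho_n$. Since $2\sigma<1$, we have $\ell\le c_*r$ for large $n$, uniformly in $y$. For $z\in B(x',2r)$, condition (16) gives
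$$\operatorname{dist}(z,X_n)^2\le\rho_n^2M^2(1+|y|)^{2\sigma}\big(1+|z-x'|/\rho_n\big)\le\ell(\ell+|z-x'|).$$
Theorem 5 therefore applies at $x'$. It shows that $U_n=b_n^{-1}\rho_n^{-2\tau}\tilde u_n(x_n+\rho_n\,\cdot)$ satisfies $|U_n(y)|\lesssim M^{4\tau}(1+|y|)^\gamma$ on $\mathbb R^d$. By (14), $\tilde g_n(x_n+\rho_n\,\cdot)/b_n\to1$ locally uniformly. Now apply Lemma 8 with $\lambda_n=\rho_n$ and
$$R_n=\min\{r/(4\rho_n),\ \rho_n^{-d}/(2g_1),\ \varepsilon_n\rho_n^{-2\tau}/g_1\}.$$
For the last assertion, note that a nonnegative coefficient at a site with $u_n>0$ must vanish. ■

**Corollary 10** *Every locally finite $M$-tame set has a profile. If $Y_n\to Y$ and all these sets are $M$-tame with the same $M$, then their profiles converge.*

**Proof** Take $\Omega=B_1$, $X_n=(Y/n)\cap B_1$, $x_n=0$ and $\rho_n=1/n$. By Lemma 2, the quadrature pairs are eventually small at $0$ for a fixed $r$. Theorem 9 gives existence, with a growth bound that is uniform over $M$-tame sets. Continuity then follows from Lemma 8 with $\lambda_n=0$. ■

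The next lemma will exclude ties, that is, sites at which both $\mu_y$ and $U(y)$ vanish.

**Lemma 11** *Let $(U,\mu)$ be a profile and $m=\lceil\tau\rceil$. Outside $Z$, the function $U$ is smooth and $(-\Delta)^mU<0$. In particular, its zero set has measure zero.*

**Proof** If $\tau=m$, then $(-\Delta)^mU=-1$ outside $Z$. Otherwise put $t=m-\tau\in(0,1)$. Take $\psi\in C_c^\infty(\mathbb R^d\setminus Z)$ and let $\zeta=(-\Delta)^t\psi$. Then $\int\zeta=0$, and outside the support of $\psi$
$$\zeta(y)=-c_{d,t}\int\psi(x)|x-y|^{-d-2t}dx,\qquad c_{d,t}>0.$$
A dyadic partition of unity gives $\zeta=\sum_{k\ge0}\zeta_k$ in $W_2^{2\tau}$, where the functions $2^{k(d+2t)}\zeta_k(2^k\,\cdot)$ form a bounded subset of $C_c^\infty$. By (3) and (15),
$$\int|U|\,|L_0\zeta_k|=O(2^{k(\gamma-2m)}),\qquad\sum_y\mu_y|\zeta_k(y)|+\int|\zeta_k|=O(2^{-2tk}).$$
We may thus test the profile equation with each $\zeta_k$ and sum. Since $L_0\zeta=(-\Delta)^m\psi$, the result is
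$$(-\Delta)^mU(x)=-c_{d,t}\sum_{y\in Z}\mu_y|x-y|^{-d-2t}<0\qquad(x\notin Z).$$
In both cases $U$ is smooth outside $Z$ by elliptic regularity. All derivatives of a smooth function vanish almost everywhere on its zero set, so this set must be null. ■

## 6. ε-SVR with Deterministic Sites

Fix a nonempty compact set $A\subset\Omega_f$ and a compact neighbourhood $A'\subset\Omega_f$ of it. Put $g_0=\min\{1,\frac12\min_{A'}|\varphi|\}$ and $g_1=\max\{1,\max_{A'}|\varphi|\}$. Choose $r\le c_*$ such that $B(x,5r)\subset A'$ for all $x\in A$. By Lemma 2 there is $\varepsilon_0>0$ such that, for $\varepsilon,h\le\varepsilon_0$, both the regression pair and the quadrature pair are small at every $x\in A$. We keep this notation from now on.

**Theorem 12** *There are $M,h_0>0$, independent of $X$, $\varepsilon$ and $C$, such that for $h\le h_0$ and $0\le\varepsilon\le\varepsilon_0$*
$$\|s-f+\varepsilon\operatorname{sgn}\varphi\|_{L_\infty(A)}\le Mh^{2\tau},$$
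*and every ball $B(x,Mh)$ with $x\in A$ contains a support vector. In particular, $\#S\ge|A|\,|B_M|^{-1}h^{-d}$.*

**Proof** Let $x\in A$ and consider the regression pair. Theorem 5 with $\ell=h$ applies at every point of $B(x,r)$ and gives $\|\tilde u\|_{L_\infty}\lesssim h^{2\tau}$. This proves the first claim. Now test (14) with $\eta((\cdot-x)/R)$, where $\eta$ is as in (15) and $R\le r/4$. If $B(x,R)$ contains no support vector, then (3) gives $R^d\lesssim h^{2\tau}R^{d-2\tau}$. This is impossible for $R=Mh$ with $M$ large. ■

Thus the solution follows one wall of the tube to within $O(h^{2\tau})$. This is the doubled order known from superconvergence of interpolation (Schaback, 2018; Karvonen et al., 2025). For fixed $\varepsilon$, refining the sites does not reduce the error below $\varepsilon$, yet the number of support vectors grows at least like $h^{-d}$.

We can also identify the coefficients. A sequence of site sets is quasi-uniform if distinct sites are at least a fixed multiple of $h$ apart.

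**Theorem 13** *For quasi-uniform sites with $h\to0$, $\varepsilon\to0$ and $\varepsilon h^{-2\tau}\to\infty$,*
$$\max_{x^{(j)}\in A}\big|w_j-\varphi(x^{(j)})\,q_j\big|=o(h^d),\qquad\|s-f+\varepsilon\operatorname{sgn}\varphi-\varphi\,e_X\|_{L_\infty(A)}=o(h^{2\tau}).$$

**Proof** Suppose that one of the claims fails along a subsequence at points $x_n\in A$, which are sites in the case of the first claim. The sets $Y_n=(X_n-x_n)/h_n$ are uniformly separated, so a further subsequence converges. They satisfy (16) with $M=1$. Apply Theorem 9 to both pairs. By (14) and Lemma 2, $b_n-|\varphi(x_n)|\to0$ for the regression pair and $b_n\to1$ for the quadrature pair. Both normalized pairs converge to the same profile, which is a contradiction. ■

## 7. ε-SVR with Random Sites

Now let the sites be independent, with a continuous positive density $\kappa$ on $\Omega$. Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d$. For every $c>0$,
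$$\sum_{y\in\mathbb Z^d}\exp\big(-cM^d(1+|y|)^{\sigma d}\big)\to0\qquad(M\to\infty).\tag{17}$$
A union bound over empty balls centred at lattice points thus shows that $\Pi$ is almost surely $M$-tame for some $M$. By Corollary 10, its profile exists and is measurable. By Lemma 7, $U_\Pi$ is stationary. We define
$$\theta=\theta(\tau,d):=\mathbb P\big(U_\Pi(0)<0\big).$$

**Lemma 14** *Let $Y=\Pi\cup\{0\}$. Almost surely, either $U_\Pi(0)<0$ and $\mu_0^Y>0$, or $U_\Pi(0)>0$ and $U_Y(0)>0$.*

**Proof** Lemma 11, stationarity and Fubini's theorem give $U_\Pi(0)\ne0$ almost surely. If $U_\Pi(0)>0$, then the profile of $\Pi$, with weight zero at the origin, is the profile of $Y$. If $\mu_0^Y=0$, then the profile of $Y$ is also that of $\Pi$, so $U_\Pi(0)\ge0$. Hence $U_\Pi(0)<0$ implies $\mu_0^Y>0$. ■

**Theorem 15** *Let $N^{2\tau/d}\varepsilon_N\to\infty$. Call a site exceptional if it belongs to $S\triangle Q$ for some $\varepsilon\in[\varepsilon_N,\varepsilon_0]$ and some $C\ge N$. Then, in probability,*
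$$\frac{\#(Q\cap A)}N\to\theta\int_A\kappa,\qquad\frac{\#\{\text{exceptional sites in }A\}}N\to0.$$

**Proof** Fix $x\in A$ and condition on $x^{(1)}=x$. Put $\rho_N=(N\kappa(x))^{-1/d}$ and $Y_N=(X-x)/\rho_N$. By the Poisson limit theorem, $Y_N\to\Pi\cup\{0\}$ in distribution. Also $h\to0$ in probability.

Let $M_N\ge1$ be the smallest constant for which (16) holds. For $|y|\le4r/\rho_N$ and $t\le r/\rho_N$ we have $\mathbb P(\operatorname{dist}(y,Y_N)>t)\le e^{-ct^d}$, because $\kappa$ is bounded below on $A'$. Hence (17) shows that the sequence $M_N$ is tight.

By the theorems of Prokhorov and Skorokhod, every subsequence has a further subsequence along which $(Y_N,M_N,h)$ can be realized so as to converge almost surely. For almost every such realization, Theorem 9 applies to the quadrature pairs. It also applies to the regression pairs, for every sequence of admissible parameters. By Lemma 14, the site $x$ eventually belongs to both $Q$ and $S$ if $U_\Pi(0)<0$, and to neither otherwise. Since the parameter sequence was arbitrary, $x$ is eventually not exceptional. Consequently
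$$\mathbb P(x\in Q\mid x^{(1)}=x)\to\theta,\qquad\mathbb P(x\text{ is exceptional}\mid x^{(1)}=x)\to0.$$
Integration over $A$ proves both limits in expectation, which settles the second claim.

For the first claim, condition on $x^{(1)}=x$ and $x^{(2)}=x'$ with distinct $x,x'\in A$. The configurations rescaled around $x$ and $x'$ converge jointly to independent copies of $\Pi\cup\{0\}$. The same argument shows that the probability of $x,x'\in Q$ tends to $\theta^2$. By dominated convergence, the variance of $\#(Q\cap A)/N$ tends to zero. ■

Exhausting $\Omega_f$ by compact sets gives the result announced in the introduction.

**Corollary 16** *Let $f$ be regular, $\varepsilon_N\le\varepsilon_N'\to0$ and $N^{2\tau/d}\varepsilon_N\to\infty$. Then*
$$\frac{\#S}N\to\theta(\tau,d),\qquad\frac{\#(S\triangle Q)}N\to0$$
*in probability, uniformly in $\varepsilon\in[\varepsilon_N,\varepsilon_N']$ and $C\ge N$.*

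This includes the width $\varepsilon\asymp N^{-\tau/d}$, which matches the optimal $L_2$ approximation order on the native space.

To decide when $\theta$ is nontrivial we use periodic profiles. For a lattice $\Gamma$ with dual lattice $\Gamma^*$, put
$$G_\Gamma(x)=\sum_{k\in\Gamma^*\setminus\{0\}}|2\pi k|^{-2\tau}e^{2\pi ik\cdot x}.$$
This function is even, bounded and locally in $W_2^\tau$. By Poisson summation,
$$(-\Delta)^\tau G_\Gamma=\operatorname{vol}(\mathbb R^d/\Gamma)\sum_{y\in\Gamma}\delta_y-1.\tag{18}$$

**Theorem 17** *We always have $\theta>0$. Moreover, $\theta=1$ if and only if $\tau\le1$. In particular, $0<\theta<1$ whenever $d\ge2$.*

**Proof** By the Mecke formula (Last and Penrose, 2017, Theorem 4.1) and Lemma 14, the expected number of points $y\in\Pi\cap B_R$ with $\mu_y^\Pi>0$ is $\theta|B_R|$. Since $Z$ is never empty, $\theta>0$.

If $\tau\le1$, then $d=1$. The set $Z$ is unbounded in both directions, and by Lemma 11 the function $U_\Pi$ is strictly convex between consecutive points of $Z$. It vanishes on $Z$, so it is negative elsewhere, and $\theta=1$.

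Now let $\tau>1$. The univariate function $F=G_{\mathbb Z}$ is even, nonconstant and continuously differentiable. Choose $a\in(0,1)$ with $F'(a)\ne0$. Put $\mathbf a=(a,0,\dots,0)$, $\Gamma=\mathbb Z\times(n^{-1}\mathbb Z)^{d-1}$ and $Y=\Gamma\cup(\Gamma+\mathbf a)$. By (18), the profile of $Y$ has equal weights and
$$U_Y(x)=\tfrac12\big(G_\Gamma(x)+G_\Gamma(x-\mathbf a)-G_\Gamma(0)-G_\Gamma(\mathbf a)\big).$$
As $n\to\infty$, $G_\Gamma(x)\to F(x_1)$ uniformly. The limit of $U_Y$ vanishes at $x_1=0$ and has derivative $-F'(a)/2\ne0$ there. Hence we can fix $n$ and $x$ with $U_Y(x)>0$.

It remains to transfer this to $\Pi$. Choose $M$ such that $\Pi$ is $M$-tame with positive probability. For large $R$, consider two events:

- The points of $\Pi\cap B_R$ can be matched bijectively with those of $Y\cap B_R$, with displacements at most $1/R$.
- The set $\Pi\cup B_R$ is $M$-tame.

Both have positive probability. They are independent, because the second depends only on $\Pi\setminus B_R$. On their intersection, $\Pi$ is $(M+3\sqrt d+1)$-tame. By Corollary 10, for sufficiently large $R$ every configuration in the intersection satisfies $U_\Pi(x)>0$. Stationarity gives $\theta<1$. ■

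## 8. ε-SVR with Rougher Targets

Let $f$ have Hölder smoothness greater than $2\tau$, and suppose that $Lf$ does not vanish identically in $\Omega$. By Theorems 15 and 17, every sufficiently small fixed $\varepsilon>0$ produces a positive fraction of support vectors. This fails below the order $2\tau$.

**Theorem 18** *Let $t_k=2^{-k^2}$, and let $f$ be the restriction to $\Omega$ of $\sum_{k\ge1}k\,t_k^{2\tau}\cos(\pi x_1/t_k)$. This function belongs to $C^\beta$ for every $\beta<2\tau$, and hence to the native space. For random sites as in Section 7 and every fixed $\varepsilon>0$, we have $\#S/N\to0$ almost surely.*

**Proof** The series converges in $C^\beta$ for $\beta<2\tau$. Let $m>2\tau$ be an integer, and let $\Delta_k$ be the $m$-th difference with step $t_k$ in the first variable. The $i$-th term of the series contributes at most $i\,t_i^{2\tau}\min\{2,\pi t_k/t_i\}^m$ to $|\Delta_kf|$. Summing over $i\ne k$ gives
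$$t_k^{-2\tau}\Delta_kf(x)=(-2)^mk\cos(\pi x_1/t_k)+O(1).\tag{19}$$
The modulus of this expression tends to infinity in measure on $\Omega$.

By (1), $1/p$ is a symbol of order $-2\tau$. The dyadic frequency pieces $K_i$ of $K$ therefore satisfy $\|\Delta_kK_i\|_{L_1}=O(2^{-2\tau i}\min\{1,2^it_k\}^m)$, so that $\|\Delta_kK\|_{L_1}=O(t_k^{2\tau})$. By (5),
$$\varepsilon\sum_j|w_j|\le\sum_jw_j(f-s)(x^{(j)})=(s,f-s)_K\le\tfrac14\|f\|_K^2.$$
Hence $\|\Delta_ks\|_{L_1}=O(t_k^{2\tau})$, uniformly in $N$.

Almost surely the empirical measures converge weakly to $\kappa\,dx$. Suppose that, for such a realization, $\#S/N\ge c>0$ along a subsequence. By (6) we may assume that $s\to s_\infty$ locally uniformly, with $|s_\infty-f|\le\varepsilon$ on $\Omega$. For every $t>0$, the support vectors eventually lie in the closed set $\{|s_\infty-f|\ge\varepsilon-t\}$, which thus has probability at least $c$. Letting $t\to0$, we find a set $E\subset\Omega$ of positive measure on which $s_\infty-f$ is constant.

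Let $E_k$ be the set of those $x$ for which all $m+1$ nodes of $\Delta_k$ at $x$ lie in $E$. Continuity of translations in $L_1$ gives $|E_k|\to|E|$. On $E_k$ we have $\Delta_kf=\Delta_ks_\infty$, so $\int_{E_k}t_k^{-2\tau}|\Delta_kf|$ is bounded by Fatou's lemma. This contradicts (19). ■

## 9. Examples

For periodic sites the support vectors in $A$ can be determined without any exceptions.

**Corollary 19** *Let $Y$ be nonempty, locally finite and $\mathbb Z^d$-periodic, and suppose that every $y\in Y$ satisfies $\mu_y^Y>0$ or $U_Y(y)>0$. Let $X=\rho Y\cap\Omega$. There is $M$ such that, for $\rho\le1/M$ and $M\rho^{2\tau}\le\varepsilon\le\varepsilon_0$, a site $\rho y\in A$ is a support vector if and only if $\mu_y^Y>0$.*

**Proof** Otherwise there are offending sites $\rho_ny_n$ with $\rho_n\to0$ and $\varepsilon_n\rho_n^{-2\tau}\to\infty$. Along a subsequence, all $y_n$ are congruent to one point $y$ modulo $\mathbb Z^d$. The rescaled sets then converge to $Y-y$, and Theorem 9 gives a contradiction. ■

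### 9.1 Regular Grids

For $Y=\mathbb Z^d$, equation (18) shows that $U_Y=G_{\mathbb Z^d}-G_{\mathbb Z^d}(0)$ and $\mu_y^Y=1$. Hence every grid point in $A$ is a support vector, for all $\tau$ and $d$.

### 9.2 Clustered Sites

Let $d=1$ and $\tau=2$, which includes the kernel $\frac14(1+|x|)e^{-|x|}$. Take $Y=\{-a,0,a\}+\mathbb Z$ with $0<a<1/2$. Here $G_{\mathbb Z}(t)=G_{\mathbb Z}(0)-t^2(1-t)^2/24$ on $[0,1]$. Put weight $b$ at $0$ and weights $(1-b)/2$ at $\pm a$, and normalize the resulting periodic solution by $U(\pm a)=0$. Then
$$U(0)=\frac{a^2}{24}\Big(b(1-a)^2+(1-b)\big(2(1-2a)^2-(1-a)^2\big)\Big).$$
Let $a_*=(3-\sqrt2)/7\approx0.2265$. If $a>a_*$, this expression vanishes for some $b\in(0,1)$, and all sites in $A$ are support vectors. If $a<a_*$, then $b=0$ gives a profile with $U(0)>0$. In that case exactly the middle point of each cluster in $A$ is discarded, whatever the target.

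## 10. Summary and Outlook

For smooth exact data and thin tubes, the support vectors of the ε-SVR are selected by the geometry of the sites. To leading order the target only multiplies the optimal nonnegative quadrature weights by $Lf$. The saving over interpolation is at most a constant factor for quasi-uniform and random sites, and it disappears asymptotically on grids. At a fixed tube width, slightly rougher targets can have a vanishing fraction of support vectors.

We have characterized $\theta(\tau,d)$ but have no closed form for $\tau>1$, and we do not know whether it decreases in $\tau$. Condition (1) forces the kernel to be smooth away from the origin, so Wendland's compactly supported functions are not covered. The pattern of support vectors near the boundary and near the zeros of $Lf$ also remains open.
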